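\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\mF{\mathcal{F}}
\def\mL{\mathcal{L}}
\def\mM{\mathcal{M}}
\def\id{\operatorname{id}}
\def\sgn{\operatorname{sgn}}

\title{Exact $L_p$ non-exchangeability in shock models:\\ Marshall copulas for every $p$,\\ maxmin and reflected maxmin copulas for large $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}. A family of copulas can fit asymmetric data only up to the largest asymmetry of its members. For the three main families of shock-model copulas this value is known in the supremum norm, whereas for the $L_p$ measures $\mu_p$ the known upper and lower bounds do not match. We find the exact value for Marshall copulas for every $p\in[1,\infty)$; for $p=1$ it is $\frac1{24}$. The extremal copula is unique up to transposition, and the bound holds for all copulas that are left tail decreasing in both variables. For maxmin and reflected maxmin copulas we find the exact value for all $p$ above a threshold, which we do not compute, and we show that these two formulas fail at $p=1$. We also extend the sharp supremum-norm bound $\frac4{27}$ for Marshall copulas to all dimensions, for models whose components are maxima of independent shocks.

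\section{Introduction}

A copula describes the dependence in a random vector separately from its margins. In reliability, insurance and credit risk, dependence is often caused by shocks that hit several components at once. This idea goes back to Marshall and Olkin \cite{MaOl}. It leads to the families $\mM$ of Marshall copulas \cite{M}, $\mM^m$ of maxmin copulas \cite{OR}, and $\mM^{m\sigma}$ of reflected maxmin (RMM) copulas \cite{KO}.

Such copulas are typically not exchangeable. The usual measures of this are the $L_p$ distances $\mu_p(C)$ between $C$ and its transpose \cite{DKSU}. Klement and Mesiar \cite{KM} and Nelsen \cite{N} proved the sharp bound $\mu_\infty\le\frac13$, and Harder and Stadtm\"uller \cite{HS} extended it to $\frac{n-1}{n+1}$ in dimension $n$. Sharp bounds for $\mu_\infty$ are also known for positively quadrant dependent \cite{DDM}, componentwise concave \cite{DP} and extreme value copulas \cite{DM}. Later work relates $\mu_\infty$ to concordance \cite{KKMO2}, to the diagonal section \cite{KMS} and to radial asymmetry \cite{KKMO3}.

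The work closest to ours is that of Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO}. They proved that the largest value of $\mu_\infty$ is $\frac4{27}$ on $\mM$ and on $\mM^m$, and $3-2\sqrt2$ on $\mM^{m\sigma}$. For finite $p$ they integrated the pointwise maximal asymmetry to get an upper bound, and evaluated one copula to get a lower bound. This leaves a gap, for example
$$\tfrac{10}{243}\le\mu_1(\mM)\le\tfrac1{18}.$$
We know of no later improvement of these bounds.

Our main result closes the gap for Marshall copulas for every $p\in[1,\infty)$:
$$\mu_p(\mM)^p=\frac{2\,b^{2p+2}(1-b)^{p-1}\bigl(1+(p-1)b\bigr)}{(p+1)^2(p+2)},$$
where $b$ is the unique root in $(\frac12,1)$ of equation \eqref{root} below. For all sufficiently large $p$ we close the gap for the other two families as well. Then $\mu_p(\mM^m)=\mu_p(\mM)$, and $\mu_p(\mM^{m\sigma})$ is the maximum of an explicit function of one variable. Both statements are false for $p=1$, and for these two families the values below the threshold remain open. The extremal copulas belong to parametric families introduced in \cite{KKMO}. What is new is the proof that no other copula does better. Its tools, the layer-cake formula, scaling and first variations, are standard.

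Section 2 fixes notation. Sections 3, 4 and 5 treat Marshall, maxmin and RMM copulas. Section 6 gives the supremum-norm bound in higher dimensions, and Section 7 describes the shocks behind the extremal copulas. Two technical lemmas are proved in the appendix.

\section{Preliminaries}

We refer to \cite{Nelsen} for the basic facts on copulas. A copula is nondecreasing and $1$-Lipschitz in each variable, so pointwise convergence of copulas is uniform. We write
$$C^t(x,y)=C(y,x),\qquad \Delta_C=C-C^t,\qquad T=\{(x,y);\ 0\le x\le y\le1\}.$$
The measure $\mu_p(C)$ is the $L_p$ norm of $\Delta_C$ on $[0,1]^2$. Thus $\mu_p(C)\le\mu_\infty(C)$, $\mu_p(C)\to\mu_\infty(C)$ as $p\to\infty$, and for finite $p$
$$\mu_p(C)^p=2J_p(C),\qquad J_p(C)=\iint_T|\Delta_C|^p\,dx\,dy.$$
For a family $\mathcal A$ we put $\mu_p(\mathcal A)=\sup_{C\in\mathcal A}\mu_p(C)$.

Let $\mL$ be the set of copulas that are \emph{left tail decreasing in both variables}, that is, $C(x,y)/(xy)$ is nonincreasing in $x$ and in $y$.

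Let $\mF$ be the set of functions $f:[0,1]\to[0,1]$ such that $f(0)=f(1)=0$, $f(x)+x$ is nondecreasing, and $f(x)/x$ is nonincreasing on $(0,1]$. Each $f\in\mF$ is locally Lipschitz on $(0,1]$, and
\begin{equation}\label{gen}
f(x)\le1-x,\qquad -1\le f'(x)\le f(x)/x\quad\text{almost everywhere}.
\end{equation}
The set $\mF$ is convex. By the Arzel\`a--Ascoli theorem it is compact for locally uniform convergence on $(0,1]$. Hence $\mu_p$ attains its maximum on the families of Sections 4 and 5, which are generated by pairs from $\mF$.

A \emph{tent} is a nonnegative function on an interval that vanishes at both ends and consists of two linear pieces. If its base has length $\ell$ and its height is $h$, then its $p$-th power has integral $\ell h^p/(p+1)$. We write $x_+=\max\{x,0\}$.

\section{Marshall copulas}

A \emph{Marshall copula} has the form $C(x,y)=\min\{y\phi(x),x\gamma(y)\}$, where $\phi-\id$ and $\gamma-\id$ belong to $\mF$. Since $C(x,y)/(xy)=\min\{\phi(x)/x,\gamma(y)/y\}$, we have $\mM\subset\mL$. We work in the larger class throughout this section, with $p\in[1,\infty)$ fixed.

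For $C\in\mL$ put $Q(x,y)=C(x,y)/(xy)$ and $q(t)=Q(t,t)$. The function $q$ is continuous and nonincreasing on $(0,1]$, with $q(1)=1$ and $q(t)\le1/t$. For $s>1$ define
$$t(s)=\sup\{t\in(0,1];\ q(t)>s\},\qquad b(s)=s\,t(s),$$
with $\sup\emptyset=0$. If $t(s)>0$ then $q(t(s))=s$, so $b(s)\in[0,1]$. Let $Q^-\le Q^+$ be the two numbers $Q(x,y)$ and $Q(y,x)$, and let
$$R_s=\Bigl(0,\frac{b(s)}s\Bigr)\times\Bigl(\frac{b(s)}s,\frac1s\Bigr),\qquad
K_p(b)=p\int_0^b\!\!\int_b^1(uv)^p\Bigl(\min\Bigl\{\frac bu,\frac1v\Bigr\}-1\Bigr)^{p-1}dv\,du.$$

\begin{lemma}\label{layer}
For every $C\in\mL$,
\begin{equation}\label{mix}
J_p(C)\le\int_1^\infty K_p(b(s))\,s^{-p-3}\,ds.
\end{equation}
If equality holds, then $Q^-<s<Q^+$ for almost all triples $(s,x,y)$ with $s>1$ and $(x,y)\in R_s$.
\end{lemma}

\begin{proof}
Let $0<x<y<1$. Monotonicity of $Q$ and the bound $C\le\min$ give
\begin{equation}\label{sandwich}
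1\le q(y)\le Q^-\le Q^+\le\min\{q(x),1/y\}.
\end{equation}
We start from the identity
$$|\Delta_C(x,y)|^p=p(xy)^p\int_{Q^-}^{Q^+}(Q^+-s)^{p-1}\,ds.$$
Suppose that $Q^-<s<Q^+$, and write $t=t(s)$ and $b=b(s)$. By \eqref{sandwich} we have $q(y)<s<q(x)$ and $s<1/y$. Hence $x<t<y<1/s$, which means that $(x,y)\in R_s$. Moreover,
$$Q(x,y)\le Q(x,t)=\frac{C(x,t)}{xt}\le\frac{C(t,t)}{xt}=\frac bx.$$
The same holds for $Q(y,x)$, so $Q^+\le\min\{b/x,1/y\}$. Since $p\ge1$, Tonelli's theorem gives
$$J_p(C)\le\int_1^\infty p\iint_{R_s}(xy)^p\Bigl(\min\Bigl\{\frac{b(s)}x,\frac1y\Bigr\}-s\Bigr)^{p-1}dx\,dy\,ds.$$
The substitution $x=u/s$, $y=v/s$ turns this into \eqref{mix}. The last integrand is strictly positive on $R_s$, which proves the statement about equality.
\end{proof}

\begin{example}\label{Cb}
For $b\in(0,1)$ consider the Marshall copula
$$C_b(x,y)=\min\bigl\{x,\,y\max\{b,x\}\bigr\}$$
of \cite[Example 4.2]{KKMO}. Here $q(t)=\max\{1,b/t\}$, so $b(s)=b$ for all $s>1$. On $R_s$ we have
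$$Q^-=\max\{1,b/y\}<s<\min\{b/x,1/y\}=Q^+.$$
So every step of the preceding proof is an equality, and
\begin{equation}\label{K}
K_p(b)=(p+2)J_p(C_b).
\end{equation}
On $T$, the section $x\mapsto\Delta_{C_b}(x,y)$ is a tent on $[0,y]$ of height $b(1-b)y$ if $y\le b$. If $y\ge b$, it is a tent on $[0,b]$ of height $by(1-y)$ and vanishes for $x\ge b$. Therefore
\begin{equation}\label{jb}
(p+1)J_p(C_b)=\frac{b^{2p+2}(1-b)^p}{p+2}+b^{p+1}I(b),\qquad I(b)=\int_b^1y^p(1-y)^p\,dy.
\end{equation}
\end{example}

\begin{lemma}\label{unique}
The function $K_p$ has exactly one maximum point $b_p$ in $[0,1]$. It is the unique solution in $(\frac12,1)$ of
\begin{equation}\label{root}
(p+1)(p+2)\int_b^1y^p(1-y)^p\,dy=p\,b^{p+1}(1-b)^{p-1}(2b-1).
\end{equation}
\end{lemma}

\begin{proof}
Clearly $K_p(0)=K_p(1)=0$. By \eqref{K} and \eqref{jb},
$$(p+1)K_p'(b)=b^{2p}(1-b)^p\left[(p+1)(p+2)\frac{I(b)}{b^p(1-b)^p}-\frac{p\,b(2b-1)}{1-b}\right].$$
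This is positive for $0<b\le\frac12$. On $(\frac12,1)$ the subtracted term increases from $0$ to $\infty$, while
$$\frac{I(b)}{b^p(1-b)^p}=(1-b)\int_0^1\Bigl(1+\frac{1-b}{b}\,u\Bigr)^p(1-u)^p\,du$$
decreases. So $K_p'$ changes sign exactly once.
\end{proof}

\begin{theorem}\label{main}
For every $p\in[1,\infty)$,
$$\mu_p(\mM)=\mu_p(\mL)=\left(\frac{2\,b_p^{2p+2}(1-b_p)^{p-1}\bigl(1+(p-1)b_p\bigr)}{(p+1)^2(p+2)}\right)^{1/p}.$$
The only copulas in $\mL$ that attain this value are $C_{b_p}$ and $C_{b_p}^t$.
\end{theorem}

\begin{proof}
Write $b=b_p$. For $C\in\mL$, Lemmas \ref{layer} and \ref{unique} together with \eqref{K} give
$$J_p(C)\le K_p(b)\int_1^\infty s^{-p-3}\,ds=J_p(C_b).$$
The stated value follows by eliminating $I(b)$ from \eqref{jb} with the help of \eqref{root}.

Suppose that $J_p(C)=J_p(C_b)$. Then $b(s)=b$ for almost all $s>1$. Hence $q(b/s)=s$ for these $s$, and so $q(t)=\max\{1,b/t\}$. In particular, $Q=1$ on $[b,1]^2$.

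Let $\Omega=\{(x,y);\ 0<x<\min\{b,y\},\ y<1\}$. By Lemma \ref{layer} and Fubini's theorem, for almost all $(x,y)\in\Omega$ the interval $(Q^-,Q^+)$ contains the nonempty interval
$$\bigl(\max\{1,b/y\},\ \min\{b/x,1/y\}\bigr).$$
By \eqref{sandwich} the two intervals coincide, and by continuity they do so on all of $\Omega$. Since $\Omega$ is connected and $Q^-<Q^+$ there, $\Delta_C$ has constant sign on $\Omega$. Thus $C=C_b$ or $C=C_b^t$.
\end{proof}

\begin{remark}
For $p=1$, equation \eqref{root} reduces to $2b^2=1$, and for $p=2$ to $4b^5-5b^3+1=0$. Hence
$$b_1=\tfrac1{\sqrt2},\quad\mu_1(\mM)=\tfrac1{24},\qquad b_2\approx0.68355,\quad\mu_2(\mM)\approx0.05495.$$
The upper bounds in \cite[Observation 4.5]{KKMO} are $\frac1{18}$ and $\frac1{6\sqrt6}\approx0.0680$. The copula $C_{2/3}$, which is extremal for $p=\infty$, is not extremal in either case.
\end{remark}

\section{Maxmin copulas}

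By \cite[Theorem 2]{KO}, the \emph{maxmin copulas} are the functions
$$C(x,y)=xy+\min\{x(1-y),\,f(x)g(1-y)\},\qquad f,g\in\mF.$$
For $(x,y)\in T$ we have $f(y)g(1-x)\le x(1-y)\le y(1-x)$, and so
\begin{equation}\label{DM}
\Delta_C(x,y)=\min\{x(1-y),\,f(x)g(1-y)\}-f(y)g(1-x).
\end{equation}
Interchanging $f$ and $g$ gives the copula $x+y-1+C(1-y,1-x)$, whose asymmetry at $(x,y)$ is $\Delta_C(1-y,1-x)$. It has the same $\mu_p$ as $C$. The copula $C_b$ is a maxmin copula, with generators $(b-x)_+$ and $1-x$ on $(0,1]$.

From \cite[Remark 5.5 and Theorem 5.6]{KKMO} we use that $\mu_\infty(\mM^m)=\frac4{27}$, and that inside $T$
\begin{equation}\label{boundM}
|\Delta_C(x,y)|\le\max\{F(x,y),F(1-y,1-x)\},\qquad F(x,y)=\min\Bigl\{x(1-y),\frac{x(y-x)}y\Bigr\}.
\end{equation}

The next lemma is proved in the appendix.

\begin{lemma}\label{rigidM}
There is $p_0<\infty$ with the following property. If $p\in[p_0,\infty)$ and $f,g$ generate a maximizer of $\mu_p$ on $\mM^m$, then, possibly after interchanging $f$ and $g$, there is $\eta\in(0,1)$ such that $f=0$ on $[\eta,1]$ and $g(x)=1-x$ on $[1-\eta,1]$.
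\end{lemma}

\begin{theorem}\label{thmM}
For $p\in[p_0,\infty)$ we have $\mu_p(\mM^m)=\mu_p(\mM)$, with the value given in Theorem \ref{main}. The only maximizers in $\mM^m$ are $C_{b_p}(x,y)$ and $x+y-1+C_{b_p}(1-y,1-x)$.
\end{theorem}

\begin{proof}
Let $C$ be a maximizer, with generators as in Lemma \ref{rigidM}. Replace $g$ by $1-x$ on all of $(0,1]$. The resulting copula
$$C'(x,y)=\min\{x,\,y(f(x)+x)\}$$
is a Marshall copula. By \eqref{DM} and the monotonicity of $f(x)/x$, we have $\Delta_{C'}\ge0$ on $T$.

Let $(x,y)\in T$. If $y\le\eta$, then $C$ and $C'$ agree at $(x,y)$ and at $(y,x)$. If $y\ge\eta$, then
$$C'(y,x)=C(y,x)=xy\le C(x,y)\le C'(x,y).$$
Hence $0\le\Delta_C\le\Delta_{C'}$ on $T$, and $\mu_p(C)\le\mu_p(C')\le\mu_p(C_{b_p})$. Since $C_{b_p}\in\mM^m$, both inequalities are equalities. The first equality forces $C=C'$. The second forces $C'=C_{b_p}$, by Theorem \ref{main} and the sign of $\Delta_{C'}$.
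\end{proof}

\begin{example}\label{exM}
The theorem fails for $p=1$. Take $f(x)=g(x)=(\beta-x)_+$ on $(0,1]$, where $\frac12\le\beta\le1$. The integral of $C(x,y)-xy$ over the unit square is $\beta^4/12$, and its integral over $\{y\le x\}$ is $(2\beta-1)^4/24$. Hence
$$\mu_1(C)\ge2\iint_T\Delta_C=\frac{\beta^4-(2\beta-1)^4}6.$$
The choice $\beta=\frac56$ gives $\mu_1(\mM^m)\ge\frac{41}{864}>\frac1{24}=\mu_1(\mM)$.
\end{example}

\section{Reflected maxmin copulas}

An \emph{RMM copula} \cite{KO} has the form $C(x,y)=xy-\min\{xy,f(x)g(y)\}$ with $f,g\in\mF$. Thus
\begin{equation}\label{DR}
\Delta_C(x,y)=\min\{xy,\,f(y)g(x)\}-\min\{xy,\,f(x)g(y)\},
\end{equation}
and interchanging $f$ and $g$ transposes $C$. From \cite[Lemma 6.1 and Theorem 6.3]{KKMO} we use that $\mu_\infty(\mM^{m\sigma})=3-2\sqrt2$, that this value is attained, and that inside $T$
\begin{equation}\label{boundR}
|\Delta_C(x,y)|\le\min\{x,1-y\}\,\frac{y-x}y.
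\end{equation}
For $\lambda\in[\frac12,1]$ put $f_\lambda(x)=\min\{\frac{1-\lambda}\lambda x,\,1-x\}$. The following lemma is also proved in the appendix.

\begin{lemma}\label{rigidR}
There is $p_1<\infty$ with the following property. If $p\in[p_1,\infty)$ and $f,g$ generate a maximizer of $\mu_p$ on $\mM^{m\sigma}$, then, possibly after interchanging $f$ and $g$, there are $\lambda\in(\frac12,1)$ and $\tau\in(0,1-\lambda)$ such that $f=f_\lambda$ and $g(x)=1-x$ on $[\tau,1]$.
\end{lemma}

\begin{example}\label{El}
Let $E_\lambda$ be generated by $f_\lambda$ and by $1-x$ on $(0,1]$. This is the copula $E_{\lambda,1}$ of \cite{KKMO}. On $T$ the function $\Delta_{E_\lambda}$ vanishes outside the connected set
$$\Omega_\lambda=\{(x,y);\ 1-\lambda<y<1,\ 0<x<\min\{y,\lambda\}\}.$$
For $1-\lambda<y<1$ its section is a tent on $[0,\min\{y,\lambda\}]$ of height $(y+\lambda-1)(1-\max\{y,\lambda\})/\lambda$. Therefore $\mu_p(E_\lambda)^p$ equals
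$$e_p(\lambda)=\frac2{(p+1)\lambda^p}\int_{1-\lambda}^1\min\{y,\lambda\}\,(y+\lambda-1)^p\,\bigl(1-\max\{y,\lambda\}\bigr)^p\,dy.$$
\end{example}

\begin{theorem}\label{thmR}
For $p\in[p_1,\infty)$,
$$\mu_p(\mM^{m\sigma})=\max_{1/2\le\lambda\le1}e_p(\lambda)^{1/p}.$$
The maximizers are exactly the copulas $E_\lambda$ and $E_\lambda^t$ for which $\lambda$ maximizes $e_p$.
\end{theorem}

\begin{proof}
Let $C$ be a maximizer, with generators as in Lemma \ref{rigidR}. Write $E=E_\lambda$ and
$$a=\frac{1-\lambda}\lambda,\quad A(x)=\frac{f(x)}x,\quad B(x)=\frac{g(x)}x,\quad\omega(x)=\frac{1-x}x,\quad[w]=\min\{1,w\}.$$
Then $a<1$ and $A,B\le\omega$. Also, $A\ge a$ on $(0,\lambda]$ and $B\ge1/a$ on $(0,1-\lambda]$.

We claim that $|\Delta_C|\le\Delta_E$ on $T$. Since $C=E$ on $[\tau,1]^2$, we may assume that $0<x<\tau$. If $y\le1-\lambda$, then $A(x)B(y)\ge1$ and $A(y)B(x)\ge1$, so both copulas vanish at $(x,y)$ and at $(y,x)$.

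Now let $y>1-\lambda$. From $f(x)\ge f_\lambda(x)$ and $g(x)\le1-x$ we get
\begin{equation}\label{two}
C(x,y)\le E(x,y),\qquad C(y,x)\ge E(y,x).
\end{equation}
So $\Delta_C\le\Delta_E$. If $y\le\lambda$, then $A(y)B(x)\ge1$ and $\Delta_C(x,y)\ge0$. If $y>\lambda$, then $A(y)=B(y)=\omega(y)$. As $B(x)\ge1/a>a$, we obtain
$$-\frac{\Delta_C(x,y)}{xy}=[A(x)\omega(y)]-[B(x)\omega(y)]\le[\omega(x)\omega(y)]-[a\,\omega(y)]=\frac{\Delta_E(x,y)}{xy}.$$
This proves the claim.

Since $C$ is a maximizer, $|\Delta_C|=\Delta_E$ on $T$. The sign of $\Delta_C$ is then constant on $\Omega_\lambda$, and it is positive for $x\ge\tau$. So $\Delta_C=\Delta_E$, both inequalities in \eqref{two} are equalities, and $C=E$.
\end{proof}

\begin{example}
This theorem also fails for $p=1$. Let $\frac12\le\lambda\le\nu\le1$, and let $C$ be generated by $f_\lambda$ and by $(\nu-x)_+$ on $(0,1]$. Direct integration gives
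$$6\mu_1(C)\ge12\iint_T\Delta_C=\nu^2(1-\lambda^3)-\nu^4(1-\lambda)(3-3\lambda+\lambda^2)+\frac{(\nu-\lambda)^4}\lambda.$$
At $\lambda=0.7$ and $\nu=0.9$ the right-hand side exceeds $0.2608$. On the other hand,
$$6e_1(\lambda)=\tfrac14-4\bigl(\lambda-\tfrac34\bigr)^2+\frac{(1-\lambda)^4}\lambda.$$
This is below $0.26$ for $\lambda\ge0.71$, where the last term is below $0.01$. It increases on $[0.5,0.71]$, because its derivative is concave and is positive at both endpoints. Hence $\mu_1(\mM^{m\sigma})>\max e_1$.
\end{example}

\section{Shock models in higher dimensions}

Let $Z_S$ be independent shocks indexed by the nonempty subsets $S$ of $\{1,\dots,n\}$. Put $U_i=\max\{Z_S;\ i\in S\}$, and assume that each $U_i$ has a continuous distribution function. These are the \emph{exogenous shock models} (cf.\ \cite{MSS}), and for $n=2$ they give Marshall copulas.

The joint distribution function of $(U_1,\dots,U_n)$ is $\prod_SF_{Z_S}(\min_{j\in S}x_j)$. Its quotient by $F_{U_i}(x_i)=\prod_{S\ni i}F_{Z_S}(x_i)$ is nonincreasing in $x_i$. So the copula belongs to the class $\mL_n$ of $n$-copulas for which $C(u)/u_i$ is nonincreasing in $u_i$ for every $i$. The following is an analogue for $\mL_n$ of the bound in \cite{HS}.

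\begin{theorem}\label{dim}
Let $n\ge2$, $C\in\mL_n$ and $u\in[0,1]^n$, and let $u'$ be obtained by permuting the coordinates of $u$. Then
$$|C(u)-C(u')|\le\frac{n-1}{n+1}\Bigl(\frac2{n+1}\Bigr)^{2/(n-1)}.$$
For every $n$ the bound is attained by the copula of an exogenous shock model.
\end{theorem}

\begin{proof}
We may assume that all $u_i$ are positive. Put $\ell(t)=-\log C(e^{-t_1},\dots,e^{-t_n})$ for $t\in[0,\infty)^n$. This function is nondecreasing and $1$-Lipschitz in each variable, and $\max_it_i\le\ell(t)\le\sum_it_i$.

Let $t'$ be a permutation of $t$, and let $w_i=\min\{t_i,t_i'\}$. Since $\sum t_i=\sum t_i'$,
$$2\sum_i(t_i'-w_i)=\sum_i\max\{t_i,t_i'\}-\sum_iw_i\le n\ell(t)-\ell(w).$$
Therefore
$$\ell(t')\le\ell(w)+\sum_i(t_i'-w_i)\le\frac{n\ell(t)+\ell(w)}2\le\frac{n+1}2\,\ell(t).$$
This says that $C(u')\ge C(u)^{(n+1)/2}$. The maximum of $c-c^{(n+1)/2}$ on $[0,1]$ is the stated constant, and it is attained at $c=(2/(n+1))^{2/(n-1)}$.

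For sharpness, fix this $c$. For $n=2k-1$ and $n=2k$, respectively, take
$$C(u)=\min_{i\le k}u_i\prod_{i>k}u_i,\qquad C(u)=C_{\sqrt c}\Bigl(\min_{i\le k}u_i,\,u_{k+1}\Bigr)\prod_{i>k+1}u_i.$$
Both come from exogenous shock models: in the second, apply the model for $C_{\sqrt c}$ from Section 7 with $k$ copies of its first component. Let the first $k$ coordinates of $u$ equal $c$, let $u_{k+1}=\sqrt c$ if $n$ is even, and let the remaining coordinates equal $1$. If $u'$ is $u$ in reverse order, then $C(u)=c$ and $C(u')=c^{(n+1)/2}$.
\end{proof}

For $n=2$ the bound is $\frac4{27}$, and for $n=3$ it is $\frac14$.

\section{Stochastic interpretation of the extremal families}

The shock models behind $C_b$ and $E_\lambda$ were found in \cite[Section 7]{KKMO}. We recall them to explain what the theorems above say about shocks. Let $X,Y,Z$ be independent, with $Z$ the common shock.

The copula $C_b$ is that of $(\max\{X,Z\},Z)$ when $X$ falls before the range of $Z$ with probability $b$ and after it otherwise. By Theorem \ref{main}, this mechanism is the most asymmetric Marshall model for every $p$. One component always follows the common shock, and the other follows it with probability $b_p$. Only this probability depends on the norm.

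A maxmin model has components $\max\{X,Z\}$ and $\min\{Y,Z\}$. For large $p$ it is again optimal to let one component always follow $Z$. For $p=1$, Example \ref{exM} does better by letting each component escape the common shock with probability $\frac16$.

The copula $E_\lambda$ is that of $(\max\{X,Z\},-Z)$ when $Z$ falls before the range of $X$ with probability $\lambda$ and after it otherwise. By Theorem \ref{thmR}, for large $p$ every extremal RMM copula or its transpose is of this form.

\section{Conclusion}

The largest $L_p$ asymmetry of Marshall copulas is now known for every $p$, and that of maxmin and RMM copulas for all sufficiently large $p$. Although Marshall and maxmin copulas have the same bound in the supremum norm, maxmin copulas can be strictly more asymmetric in $L_1$. The thresholds $p_0$ and $p_1$ come from a compactness argument. Their least values, and the exact bounds for maxmin and RMM copulas below them, remain to be found.

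\section*{Appendix: Proofs of technical lemmas}

We prove Lemmas \ref{rigidM} and \ref{rigidR} together. For large $p$, the first variation of $J_p$ at a maximizer is dominated by a neighbourhood of one point. The monotonicity conditions in $\mF$ then carry information from that neighbourhood to whole intervals.

We speak of Case M for maxmin copulas and Case R for RMM copulas, and we set
$$(x_0,y_0,d)=\bigl(\tfrac49,\tfrac23,\tfrac4{27}\bigr)\ \text{ in Case M},\qquad(x_0,y_0,d)=\bigl(1-\tfrac1{\sqrt2},\tfrac1{\sqrt2},3-2\sqrt2\bigr)\ \text{ in Case R}.$$
Write $P=(x_0,y_0)$.

\medskip\noindent{\bf Equality for $p=\infty$.} \emph{Suppose that $f,g$ generate a copula $C$ with $\mu_\infty(C)=d$. Possibly after interchanging $f$ and $g$, we have $\Delta_C(P)=d$ and $|\Delta_C|<d$ on $T\setminus\{P\}$. Moreover,}
\begin{equation}\label{limit}
\begin{array}{ll}
\text{Case M:}&f(x)=(\tfrac23-x)_+\ \text{on }[\tfrac49,1],\quad g(x)=1-x\ \text{on }[\tfrac13,1];\\[1mm]
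\text{Case R:}&f=f_{y_0}\ \text{and}\ g(x)=1-x\ \text{on }[x_0,1].
\end{array}
\end{equation}

\begin{proof}
\emph{Case M.} If $y<\frac12$, then $F\le y/4<d$. If $y\ge\frac12$, then $F\le y^2(1-y)$, with equality only at $x=y^2$. So $F=d$ only at $P$. By \eqref{boundM}, $|\Delta_C|$ can equal $d$ only at $P$ or at $(\frac13,\frac59)$. After an interchange we may assume that it does so at $P$, where
$$\Delta_C(P)=\min\{d,\,f(\tfrac49)g(\tfrac13)\}-f(\tfrac23)g(\tfrac59).$$
The last product is at most $d$. If it is positive, then so is $f(\frac49)g(\frac13)$, and $|\Delta_C(P)|<d$. Hence $f(\frac23)g(\frac59)=0$ and $f(\frac49)g(\frac13)\ge d$.

If $g(\frac59)=0$, then $f(\frac49)g(\frac13)\le\frac59\cdot\frac29<d$, which is impossible. So $f(\frac23)=0$. Then $f(\frac49)\le\frac29$ and $g(\frac13)\le\frac23$, and both must be equalities. This gives \eqref{limit}. By symmetry, the value $d$ at $(\frac13,\frac59)$ would require $g(\frac23)=0$, which \eqref{limit} excludes.

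\emph{Case R.} If $y<\frac23$, the bound \eqref{boundR} is at most $y/4<d$. If $y\ge\frac23$, it is largest only at $x=1-y$, where it equals $3-2y-1/y$. So it reaches $d$ only at $P$, and after an interchange $\Delta_C(P)=d$. At $(x,y)=P$ we then have
\begin{align*}
d\le f(y)g(x)-f(x)g(y)&\le f(y)\bigl(g(y)+y-x\bigr)-\frac xyf(y)g(y)\\
&=f(y)\bigl(g(y)+y\bigr)\frac{y-x}y\le(1-y)\frac{y-x}y=d.
\end{align*}
Equality throughout means that $f(y_0)=1-y_0$, $f(x_0)/x_0=f(y_0)/y_0$ and $g(x_0)=1-x_0$. This gives \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Lemmas \ref{rigidM} and \ref{rigidR}]
Suppose that one of the lemmas is false. Then there are $p_n\to\infty$ and pairs $f_n,g_n$ that generate maximizers of $\mu_{p_n}$ and violate its conclusion. Passing to a subsequence, we may assume that $f_n\to f$ and $g_n\to g$ locally uniformly on $(0,1]$. The corresponding asymmetries $\Delta_n$ converge uniformly to the asymmetry $\Delta$ of the limit copula.

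Let $C_*$ be a member of the family with $\mu_\infty(C_*)=d$. Then
$$\|\Delta_n\|_\infty\ge\|\Delta_n\|_{p_n}\ge\mu_{p_n}(C_*)\to d,$$
so $\|\Delta\|_\infty=d$. Interchanging the generators for all $n$ if necessary, we may assume that the conclusions of the equality statement hold for $f,g$.

Choose a closed square $N\subset\{0<x<\frac12<y<1\}$ centred at $P$ on which $\Delta>0$. Next choose $0<\theta<\theta'<d$ and $r>0$ such that, for all large $n$,
$$|\Delta_n|\le\theta\ \text{ on }T\setminus N,\qquad\Delta_n>0\ \text{ on }N,\qquad\Delta_n\ge\theta'\ \text{ on }N'=P+[-3r,3r]^2\subset N.$$
Let $\rho_n$ be the probability measure on $T$ with density proportional to $|\Delta_n|^{p_n-1}$. Since $|\Delta|$ is largest only at $P$, the $\rho_n$-measure of every neighbourhood of $P$ tends to $1$.

Let $S_n$ be the set of points of $N$ where $f_n(x)g_n(1-y)<x(1-y)$ in Case M, and where $f_n(y)g_n(x)<xy$ in Case R. Note that in Case R the second minimum in \eqref{DR} equals $f_n(x)g_n(y)<xy$ on $N$, because $\Delta_n>0$ there.

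\medskip\noindent\emph{Variations.} Let $h$ be one of $f_n,g_n$, let $\tilde h\in\mF$, and put $u=\tilde h-h$. Replace $h$ by $h+\varepsilon u\in\mF$, and let $\dot\Delta$ be the right derivative of the asymmetry at $\varepsilon=0$. By \eqref{DM} and \eqref{DR},
$$|\dot\Delta|\le2\sup|u|,\qquad\iint_T|\dot\Delta|\le\int_0^1|u|.$$
Maximality and dominated convergence give
\begin{equation}\label{foc}
\int\sgn(\Delta_n)\,\dot\Delta\,d\rho_n\le0.
\end{equation}
We will repeatedly use the following consequence.

\smallskip\noindent$(*)$ \emph{Suppose that one variation is chosen for each $n$, with $\dot\Delta\ge0$ on $N$ and $\iint_{N'}\dot\Delta\ge c\int_0^1|u|$, where $c>0$ does not depend on $n$. Then $u=0$ for all large $n$.}

\smallskip\noindent Indeed, \eqref{foc} gives $\bigl(c\,\theta'^{\,p_n-1}-\theta^{p_n-1}\bigr)\int_0^1|u|\le0$, and the bracket is eventually positive. In each step below, the assertion is made for all large $n$.

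\medskip\noindent\emph{Step 1: $g_n(x)=1-x$ on $[\frac12,1]$.} Put $\gamma_n=g_n+\id$. For $\tau\in(0,1)$ define
$$\tilde g=\min\{1,\gamma_n/\gamma_n(\tau)\}-\id,\qquad\delta=1-\gamma_n(\tau).$$
Then $\tilde g\in\mF$. The difference $u=\tilde g-g_n$ satisfies $0\le u\le\delta$ everywhere, and $u\ge\delta\gamma_n$ on $(0,\tau]$. On $N$,
\begin{equation}\label{varg}
\dot\Delta=\begin{cases}f_n(x)\,u(1-y)\,1_{S_n}-f_n(y)\,u(1-x)&\text{in Case M},\\ f_n(y)\,u(x)\,1_{S_n}-f_n(x)\,u(y)&\text{in Case R}.\end{cases}
\end{equation}
Take $\tau=\frac12$, and suppose that $\delta>0$ for infinitely many $n$. Along a subsequence of these, $\rho_n(S_n)\to\sigma$. Divide \eqref{foc} by $\delta$ and pass to the limit, using \eqref{limit} and the concentration of $\rho_n$ at $P$. We obtain $\frac29\sigma\le0$ in Case M and $x_0\sigma-x_0^2/y_0\le0$ in Case R. That is,
\begin{equation}\label{upper}
\sigma=0\ \text{ in Case M},\qquad\sigma\le\sqrt2-1\ \text{ in Case R}.
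\end{equation}

On the other hand, $\Delta_n(0,y)=\Delta_n(y,y)=0$. Integrating $\partial_x|\Delta_n|^{p_n}$ over $T$ therefore gives
$$\int\sgn(\Delta_n)\,\partial_x\Delta_n\,d\rho_n=0.$$
We have $|\partial_x\Delta_n|\le1$ almost everywhere. By \eqref{gen}, almost everywhere on $N$,
$$\partial_x\Delta_n\ge\begin{cases}\bigl(1-y-f_n(y)\bigr)1_{N\setminus S_n}-1_{S_n}&\text{in Case M},\\ y\,1_{N\setminus S_n}-f_n(y)\,1_{S_n}-f_n(x)g_n(y)/x&\text{in Case R}.\end{cases}$$
In the limit this yields $\frac13(1-\sigma)-\sigma\le0$ in Case M and $y_0(1-\sigma)-x_0\sigma-x_0^2/y_0\le0$ in Case R. So $\sigma\ge\frac14$ in Case M and $\sigma\ge2-\sqrt2$ in Case R. Both contradict \eqref{upper}. Hence $\gamma_n(\frac12)=1$, and so $\gamma_n=1$ on $[\frac12,1]$.

\medskip\noindent\emph{Step 2: $g_n(x)=1-x$ on $[\tau,1]$, where $\tau=\frac13-r$ in Case M and $\tau=x_0-r$ in Case R.} Use the same variation with this $\tau$. By Step 1, $u=0$ on $[\frac12,1]$, so \eqref{varg} gives $\dot\Delta\ge0$ on $N$.

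In Case M consider the rectangle $[x_0+2r,x_0+3r]\times[y_0+r,y_0+2r]$. On it $\frac23y<x$, and hence
$$f(x)g(1-y)\le(\tfrac23-x)y<x(1-y).$$
By uniform convergence the rectangle lies in $S_n$. On it $1-y\le\tau$, so $\dot\Delta\ge\delta(1-y)f_n(x)$.

In Case R every point of $N$ with $x+y>1$ lies in $S_n$, because $f_n(y)g_n(x)\le(1-x)(1-y)<xy$. This applies to the rectangle $(x_0-2r,x_0-r)\times(y_0+2r,y_0+3r)$. On it $x\le\tau$, so $\dot\Delta\ge\delta xf_n(y)$.

In both cases \eqref{limit} shows that $\iint_{N'}\dot\Delta\ge c\delta\ge c\int_0^1|u|$ for a fixed $c>0$. By $(*)$ we get $u=0$, and so $\delta=0$.

\medskip\noindent\emph{Step 3: the form of $f_n$ on $[\frac12,1]$.} Let $\tilde f=f_n$ on $[0,\frac12]$. On $[\frac12,1]$ put
$$\begin{array}{lll}
\tilde f(x)=(m-x)_+,&m=f_n(\tfrac12)+\tfrac12&\text{in Case M},\\[1mm]
\tilde f=f_m,&m=1/\bigl(1+2f_n(\tfrac12)\bigr)&\text{in Case R}.
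\end{array}$$
Then $\tilde f\in\mF$, and $m\to y_0$ by \eqref{limit}. Let $v=|\tilde f-f_n|$.

In Case M we have $\tilde f\le f_n$, the function $v$ is nondecreasing on $[\frac12,m]$, and $v(x)/x$ is nonincreasing on $[m,1]$. In Case R we have $\tilde f\ge f_n$, the function $v(x)/x$ is nondecreasing on $[\frac12,m]$, and $v$ is nonincreasing on $[m,1]$. In both cases $v(s)\le2v(s')$ whenever $s\in[\frac12,1]$ and $s'$ lies between $s$ and $m$. Consequently,
$$\int_0^1v\le\Bigl(1+\frac2r\Bigr)\int_{m-r}^{m+r}v.$$

On $N$ we have $\dot\Delta=xv(y)$ in Case M, by Step 1, and $\dot\Delta=g_n(x)v(y)1_{S_n}$ in Case R. Both are nonnegative. Once $|m-y_0|<r$, the rectangle $(x_0+2r,x_0+3r)\times(m-r,m+r)$ lies in $N'$. In Case R it also lies in $S_n$, and $g_n(x)=1-x$ on it. So $(*)$ applies, and $f_n=\tilde f$.

In Case M, Steps 2 and 3 give the conclusion of Lemma \ref{rigidM} with $\eta=\frac23+r$. This contradiction proves that lemma.

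\medskip\noindent\emph{Step 4: in Case R, $f_n=f_m$ on $[\tau,1]$.} Put $\phi=f_n+\id$ and $\kappa=\tau/(m\phi(\tau))$. The function $\phi(x)/x$ is nonincreasing and equals $1/m$ at $x=\frac12$. Hence $\kappa\le1$, and
$$\kappa\phi(x)\le x/m\le\phi(x)\quad\text{on }[\tau,\tfrac12].$$
Let $\tilde f=\kappa\phi-\id$ on $[0,\tau]$ and $\tilde f=f_m$ on $[\tau,1]$. The two expressions agree at $\tau$, so $\tilde f\in\mF$.

The difference $v=f_n-\tilde f$ satisfies $0\le v\le1-\kappa$, and it vanishes on $[\frac12,1]$ by Step 3. On $(0,\tau]$ we have $v(x)\ge(1-\kappa)x$. On $N$ we have $\dot\Delta=(1-y)v(x)\ge0$. The part of $N'$ where $x\le\tau$ has fixed positive area, so $\iint_{N'}\dot\Delta\ge c(1-\kappa)\ge c\int_0^1v$ for a fixed $c>0$. By $(*)$, $f_n=\tilde f$.

Since $1-m\to x_0$, we have $\tau<1-m$ for large $n$. Steps 2 and 4 thus give the conclusion of Lemma \ref{rigidR} with $\lambda=m$. This contradiction completes the proof.
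\end{proof}

\end{document}
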